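\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Ohm's Law for the Optimal Capacity of Passive Media in Diffusion-Based Molecular Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion carries messages without any power supply between the transmitter and the receiver. We ask how fast it can do so when the molecules may crowd, bind and react. The medium is a finite network of finite-state compartments obeying detailed balance. Neighboring compartments exchange single molecules of $q$ species at bounded rates, and an exchange alters the free energy of a compartment by at most $B$ in units of $k_BT$. We prove that every such medium has Shannon capacity at most $(\ln q+5)(\ln q+2B+3)\,\G$, where $\G$ is the effective electrical conductance between the terminals. This holds with feedback and with unlimited power at the terminals. For $q\ge2$ and $B\ge1$ we construct media, with compartment sizes depending on the network, that attain the order $\G$ on every network. If moreover $q\to\infty$ and the largest voltage drop on an edge is $o(1/(\ln q+B))$, the optimal capacity is $(1+o(1))\ln q\,(\ln q+2B)\,\G$. On lattice boxes with terminals at distance $N$, two species and compartments of bounded size suffice for the optimal order, which is $1/N$ in one dimension, $1/\ln N$ in two, and constant in three or more.
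\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{olecular} communication conveys a message through molecules that travel from a transmitter to a receiver. When they travel by diffusion, the link has an unusual advantage: nothing between the terminals has to be powered. This is one of the main reasons for the interest in diffusion-based systems \cite{GMN}.

Hsieh and Yeh \cite{HY} called for an information theory of these systems that does not depend on a particular design. They identified the random order of arrival as the characteristic impairment, modeled it as a permutation channel, and studied coding theorems for that channel. Later work has given scaling laws and capacity bounds for timing channels \cite{EC,FMEG}, and capacity theorems for uniformly random permutations \cite{Makur,TP}.

Two parts of the system-independent problem lie outside these works. First, \emph{they take the molecules to move independently, or take the reordering as given}. Real molecules obstruct one another, bind and react, and such effects have been examined in particular models \cite{SAC}. Second, \emph{they do not say how much an unpowered medium can carry at best}. A suitably structured medium might prevent the disorder altogether, and it might extract work from the molecules passing through it.

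For powered relays the answer is classical: the capacity of a network is its minimum cut \cite{EFS}. Bennett \cite{Bennett} and Landauer \cite{Landauer} observed that information can be processed and moved with arbitrarily little dissipation if this is done slowly, and Earley \cite{Earley} studied the slowdown when weakly driven Brownian computers synchronize. Bryant and Machta \cite{BM} computed energy costs per bit for specific linear media. The works \cite{TFW,FHE} relate the information in a channel to its entropy production. Our question is different from these, because we place no limit on the energy spent. We only require that all of it enter at the terminals.

We show that under this requirement the minimum cut is replaced by the effective conductance $\G$. The model is a network of finite-state compartments in detailed balance, exchanging molecules of $q$ species, with free-energy changes of at most $B$ per exchange. Let $L=\ln q$, and let $\delta$ be the largest voltage drop on an edge when a unit voltage is applied to the terminals. For $q\ge 2$ and $B\ge1$, the best capacity $C^*$ of such a medium satisfies
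\begin{equation}\label{eq:intro}
\frac{L\,(L+2B-2)}{\big(1+\sqrt{3(L+2B)\delta}\big)^2}\;\G\ \le\ C^*\ \le\ (L+5)(L+2B+3)\,\G
\end{equation}
on every network. The ratio of the two sides tends to one when $L\to\infty$ and $(L+B)\delta\to0$. Outside this regime we determine $C^*$ up to absolute constant factors. The media behind the lower bound have large compartments. On lattices, however, we attain the optimal order with bounded compartments that do nothing but reorder the molecules. In three dimensions, the resulting unpowered medium communicates at a rate that does not decay with the distance.

Several ingredients have earlier sources. Balancing the free energy that crosses a boundary against the dissipation inside goes back to Holley and Stroock \cite{HS}. Splitting the derivative of an entropy among subsystems, and bounding a current by activity and dissipation, are standard in stochastic thermodynamics \cite{HE,SFS}. The use of randomized symbols as exhaust is due to Bennett \cite{Bennett}, and the trees in our lattice construction follow Doyle and Snell \cite{DS}. Effective conductance also appears in the different problem of reconstructing one bit on a noisy tree \cite{EKPS}. To our knowledge, neither side of \eqref{eq:intro} has appeared in the literature.

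Section II fixes notation. Section III bounds the entropy that a molecule can carry across a boundary. Section IV defines passive media, proves the capacity theorem, and discusses it. Section V concludes, and Appendix A contains the lattice construction.

\section{Preliminaries}
Logarithms are natural, information is measured in nats, and energy is measured in units of $k_BT$.

\subsection{Electrical Networks}
A \emph{network} is a finite connected graph $(V,E)$ with weights $c_e>0$ and two distinct terminals $s$ and $r$. The other vertices are \emph{interior}. A \emph{potential} is a function $h:V\to[0,1]$ with $h(s)=0$ and $h(r)=1$. Its drop on the edge $e=uv$ is $\delta_e=|h(u)-h(v)|$. The \emph{effective conductance} is
$$\G=\min_h\sum_e c_e\delta_e^2 .$$
The minimizer is the \emph{voltage}, and $\delta$ always denotes the largest drop of the voltage. Thomson's principle \cite{DS} states that $1/\G\le\sum_e i_e^2/c_e$ for every unit flow $i$ from $s$ to $r$.

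We also need a version in which an edge saturates at drop $\lambda>0$. Let $\psi_\lambda(t)=t^2$ for $t\le\lambda$ and $\psi_\lambda(t)=2\lambda t-\lambda^2$ for $t>\lambda$, and put
$$\G_\lambda=\min_h\sum_e c_e\psi_\lambda(\delta_e).$$
Note that $t\min(t,\lambda)\le\psi_\lambda(t)\le2t\min(t,\lambda)$. Truncation shows that the restriction $0\le h\le1$ does not affect the minimum. Hence, at a minimizer, the first-order conditions say that
\begin{equation}\label{eq:flow}
i_e=c_e\min(\delta_e,\lambda),\qquad\text{directed toward increasing }h,
\end{equation}
is a flow from $s$ to $r$. By summation by parts its value is $|i|=\sum_e i_e\delta_e\ge\G_\lambda/2$. If $h$ is the voltage and $\lambda=\delta$, then \eqref{eq:flow} is the electric current and $|i|=\G$.

\subsection{Jump Dynamics and Free Energy}
Consider a finite continuous-time Markov chain whose transitions come in mutually reverse pairs. A pair obeys \emph{detailed balance} for an energy $U$ if the ratio of the forward rate to the reverse rate is $e^{-\Delta U}$. Here $\Delta$ denotes the change under the forward transition.

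At positive times the law $P$ of the chain has a fixed support, which is closed under the transitions. All sums below run over this support. The \emph{flux} $a$ of a transition is its rate multiplied by the probability of its initial state. We write $b$ for the flux of the reverse transition.

Split the state into three components $(X,Y,O)$ and put $\ell=\ln P(X|Y)$. For the functional $\Phi=\E\,U(X)-H(X|Y)$, differentiation gives
\begin{equation}\label{eq:deriv}
\frac{d\Phi}{dt}=\sum_{\text{transitions}}a\,(\Delta\ell+\Delta U).
\end{equation}
The part of this sum that belongs to a family of pairs is called the \emph{contribution} of the family. It can be computed from any marginal of $P$ that contains $X$, $Y$ and the variables on which the family acts and depends.

\begin{theorem}[Transitions Within One Component]\label{th:within}
Suppose that a family of pairs changes only one of $X,Y,O$, at rates depending only on that component.

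a) If the component is $O$, the contribution is zero.

b) If the component is $Y$, the contribution is at most zero.

c) If the component is $X$ and the family obeys detailed balance for $U$, the contribution is at most $-2\sum_{\rm pairs}(a-b)^2/(a+b)$, where the fluxes are those of the marginal of $(X,Y)$.
\end{theorem}
\begin{IEEEproof}
Part a) is immediate. In b), the contribution is the derivative of $-H(X|Y)$ when this family runs alone, so data processing applies. In c), detailed balance gives $\Delta\ell+\Delta U=-\ln(a/b)$, and $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$.
\end{IEEEproof}

\section{The Pore and Its Entropy Flux}
\subsection{Pores}
Fix a set $\Sigma$ of $q$ species and a number $B\ge0$, and write $L=\ln q$. A \emph{compartment} $v$ has a finite state set $\mathcal Z_v$ and a free energy $U_v:\mathcal Z_v\to\mathbb R$.

\begin{definition}[Pore]
An \emph{insertion map} for $v$ is an injective map $(z,\sigma)\mapsto z\oplus\sigma$ from a subset of $\mathcal Z_v\times\Sigma$ into $\mathcal Z_v$, such that $|U_v(z\oplus\sigma)-U_v(z)|\le B$. A \emph{pore of speed $c$} between $u$ and $v$ consists of one insertion map for each end, together with transitions
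$$(z_u\oplus\sigma,\ z_v)\ \rightleftarrows\ (z_u,\ z_v\oplus\sigma).$$
Their rates obey detailed balance for $U_u+U_v$, and their total rate out of any state is at most $c$. Otherwise the rates are arbitrary functions of $(z_u,z_v,\sigma)$, and a pair may be absent.
\end{definition}

The basic example is a hop between two sites in neighboring compartments, where $z\oplus\sigma$ is the state $z$ with its empty site filled by $\sigma$. Compartments with many sites are joined by many pores. Gating and selectivity are expressed by the dependence of the rates on the states.

Let $\Omega$ be a collection of state variables that includes both ends of a pore of speed $c$. Using the fluxes of the pore in the marginal of $\Omega$, define
$$j(\Omega)=\Big(c\sum_{\rm pairs}\frac{(a-b)^2}{a+b}\Big)^{1/2}.$$
Since $\sum_{\rm pairs}(a+b)\le c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:j}
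\sum_{\rm pairs}|a-b|\le j(\Omega)\le c .
\end{equation}
The function $(a-b)^2/(a+b)$ is convex and homogeneous, hence subadditive. Therefore $j(\Omega)$ can only increase when $\Omega$ is enlarged.

\subsection{Transitions Between Components}
\begin{theorem}[Entropy Flux of a Pore]\label{th:pore}
Let $\Omega=(X,Y,O)$, and suppose that the two ends of a pore lie in different components. Order the components as $X<O<Y$. Put $\nu=1$ for a transition that moves the molecule to the higher component, and $\nu=0$ otherwise. Then the contribution of the pore to $-H(X|Y)$ is at most
$$L\sum_{\rm transitions}(a-b)_+\,\nu\ +\ \tfrac32\,j(\Omega).$$
\end{theorem}
\begin{IEEEproof}
Fix one direction of the pore. The total flux of the transitions that take $(X,Y)$ from $(x,y)$ to $(x',y')$ is at most $cP(x,y)$. So, summing over this direction,
$$\sum a\,e^{\Delta\ell}\le c\sum_{(x,y,x',y')}P(y)\,P(x'|y'),$$
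where the last sum is over the quadruples that occur. We claim that this last sum is at most $q^\nu$. There are four cases.
\begin{itemize}
\item The molecule leaves $Y$. Then $y$ determines $y'$, and $x'$ determines $x$. The sum is at most $1$.
\item The molecule enters $Y$. Each $y$ allows at most $q$ values of $y'$, and $(y',x')$ determines $x$. The sum is at most $q$.
\item It moves from $O$ to $X$. Then $y'=y$, and $x'$ determines $x$. The sum is at most $1$.
\item It moves from $X$ to $O$. Then $y'=y$, and each $x'$ arises from at most $q$ values of $x$. The sum is at most $q$.
\end{itemize}
Put $\Gamma=\Delta\ell-\nu L$. Adding the two directions gives $\sum a e^\Gamma\le2c$.

Since $\Delta\ell$ changes sign under reversal, the contribution equals $\sum(a-b)_+(\nu L+\Gamma)$. Using $\Gamma_+^2\le4e^{-2}e^\Gamma$ and the Cauchy--Schwarz inequality,
$$\sum_{a>b}(a-b)\Gamma_+\le\Big(\frac{j(\Omega)^2}{c}\Big)^{1/2}\Big(\sum_{a>b}2a\,\Gamma_+^2\Big)^{1/2}\le\frac4e\,j(\Omega).$$
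Finally, $4/e<3/2$.
\end{IEEEproof}

\section{Passive Media in Diffusion-Based Molecular Communication}
We describe the communication system in Section IV.A and its capacities in Section IV.B. The main theorem is proved in Section IV.C and discussed in Section IV.D.

\subsection{The Communication System}
\subsubsection{Medium}
The geometry and the diffusion rates are given by a network.

\begin{definition}[Passive Medium]
A \emph{passive medium} with parameters $(q,B)$ has a compartment at every vertex. On every edge $e$ it has finitely many pores, whose speeds sum to at most $c_e$. Each compartment $v$ may also have \emph{reactions}, which are transitions on $\mathcal Z_v$ obeying detailed balance for $U_v$. The state $Z=(Z_v)_{v\in V}$ evolves as the Markov chain with all these transitions.
\end{definition}

There is no bound on the sizes of the compartments, on the rates of the reactions, or on the energy changes in reactions.

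\subsubsection{Transmitter}
A code of duration $T$ specifies an initial state of the medium and a finite set of action times in $[0,T]$, which may be arbitrarily dense. The message $M$ is uniform on a finite set. At each action time the transmitter reads $Z_s$ and overwrites it, as a function of $M$ and of its readings so far. With \emph{feedback}, the new value may depend on the entire past of the system.

\subsubsection{Receiver}
The receiver keeps a record $Q$, which is initially empty. At each action time it appends $Z_r$ to $Q$, and then overwrites $Z_r$ by a function of $Q$. It estimates $M$ from the final record $Q_T$. The actions of the two terminals are subject to no thermodynamic constraint.

\subsection{Information-Theoretic and Operational Capacities}
Fix a medium $\mathcal M$. Its \emph{code rate capacity} $C(\mathcal M)$ is the supremum of the rates $R$ for which there are codes without feedback that have at least $e^{RT}$ messages and error probability tending to zero as $T\to\infty$. Its \emph{information rate capacity with feedback} is
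$$\bar C(\mathcal M)=\limsup_{T\to\infty}\frac1T\sup I(M;Q_T),$$
where the supremum is over codes with feedback. Fano's inequality gives $C(\mathcal M)\le\bar C(\mathcal M)$. The \emph{optimal passive capacity} of the network is $C^*=\sup_{\mathcal M}C(\mathcal M)$, taken over passive media with parameters $(q,B)$.

\subsection{Channel Capacity}
\begin{theorem}[Ohm's Law for Passive Media]\label{th:main}
The following statements hold on every network.

a) Every passive medium with parameters $(q,B)$ satisfies
$$C(\mathcal M)\le\bar C(\mathcal M)\le(L+5)(L+2B+3)\,\G .$$

b) If $q\ge2$ and $B\ge1$, then
$$C^*\ge\frac{L\,(L+2B-2)}{\big(1+\sqrt{3(L+2B)\delta}\big)^2}\;\G .$$
Consequently $C^*=(1+o(1))\,L(L+2B)\,\G$ along any sequence of networks and parameters with $B\ge1$, $q\to\infty$ and $(L+B)\delta\to0$.

c) If $q\ge2$ and $B\ge1$, then $C^*$ lies between two positive absolute constants times $L(L+B)\,\G_{1/(L+B)}$.
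\end{theorem}

The proof has six steps. The first two give the upper bounds, and the other four give the lower bounds.
\begin{description}
\item[(i)] A weighted sum of conditional free energies tracks the receiver's information.
\item[(ii)] Each pore raises this sum at a rate quadratic in its potential drop.
\item[(iii)] Currents of message and waste molecules can be chosen so that every active interior vertex has a surplus of free energy.
\item[(iv)] The surplus drives a reversible engine at each of these vertices.
\item[(v)] With long buffers, the medium runs at almost its nominal speed.
\item[(vi)] The message letters arrive in a predetermined order.
\end{description}

\begin{IEEEproof}
(i): Let $h$ be any potential. Put
$$\Lambda=L+3,\qquad D=\Lambda+B,\qquad \tau_0=\frac{D}{2(\Lambda+2B)}\le\frac12,\qquad\beta=\frac{2D\tau_0}{\Lambda}.$$
Let $\zeta_\theta=(Q,(Z_v)_{h(v)\ge\theta})$, and let $S_\tau=\{v:\tau\le h(v)<1-\tau\}$. For $0<\theta<1$ and $0<\tau<\tau_0$ define
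$$J_\theta=-H(M|\zeta_\theta),\qquad F_\tau=\E\sum_{v\in S_\tau}U_v(Z_v)-H(M,Z_{S_\tau}|\zeta_{1-\tau}).$$
Both are functionals of the form in \eqref{eq:deriv}. Set
$$\Psi=\int_0^{\tau_0}2\tau\,(F_\tau+J_\tau)\,d\tau+\beta\int_{\tau_0}^{1-\tau_0}J_\theta\,d\theta .$$
The total weight of the functionals in $\Psi$ is
$$W=2\tau_0^2+\beta(1-2\tau_0)=\frac{D^2}{2\Lambda(\Lambda+2B)} .$$
The medium is finite, so each functional differs from $-H(M|Q)$ by at most a constant depending only on $\mathcal M$. Hence, uniformly over codes,
\begin{equation}\label{eq:track}
\Psi(T)-\Psi(0)=W\,I(M;Q_T)+O_{\mathcal M}(1).
\end{equation}

The transmitter's actions do not change $\Psi$, because $Z_s$ does not occur in it. An action of the receiver replaces every $\zeta_\theta$ by an injective function of itself, and $r\notin S_\tau$, so it does not change $\Psi$ either. Between actions, $(M,Q,Z)$ is a finite Markov chain. There $\Psi$ is continuous, and in the open intervals its derivative is given by \eqref{eq:deriv}.

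(ii): By Theorem \ref{th:within}, reactions contribute at most zero. Consider a pore of speed $c$ on the edge $e=uv$, where $h(u)\le h(v)$. Say that it \emph{crosses} $\theta$ if $h(u)<\theta\le h(v)$. Define
$$\chi(\theta)=\min(\theta,1-\theta,\tau_0),\qquad \chi_*=\min\big(\chi(h(u)),\chi(h(v))\big),$$
and let $j=j(\Omega)$ with $\Omega=(M,\zeta_{\chi_*})$. This collection contains both ends of the pore. If the pore crosses $\theta$, then $\theta\ge\chi_*$. If it crosses $\tau$ or $1-\tau$, then $\tau\ge\chi_*$. In these cases $\Omega$ contains all variables of the corresponding functionals, so Theorem \ref{th:pore} applies to each of them with the same fluxes and the same $j$.

By Theorem \ref{th:pore} and \eqref{eq:j}, the contribution to $J_\theta$ is at most $\Lambda j$ if the pore crosses $\theta$. Otherwise it is at most zero. For $F_\tau+J_\tau$ there are four cases.
\begin{itemize}
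\item The pore crosses $\tau$ only. It joins $O$ to $X$ in $F_\tau$, and $O$ to $Y$ in $J_\tau$. In either direction, exactly one of the two values of $\nu$ is $1$. The energy term contributes at most $Bj$. The total is at most $(L+3+B)j=Dj$.
\item It crosses $1-\tau$ only. It joins $X$ to $Y$ in $F_\tau$, and lies within $Y$ in $J_\tau$. The total is at most $(L+\frac32+B)j\le Dj$.
\item It crosses both. It joins $O$ to $Y$ in both functionals. The total is at most $(2L+3)j\le2Dj$.
\item It crosses neither. The total is at most zero by Theorem \ref{th:within}. If $\tau<\chi_*$, then both ends lie in $S_\tau$ and the variables of $F_\tau$ include $\Omega$. Theorem \ref{th:within}.c) and the monotonicity of $j(\cdot)$ then bound the total by $-2j^2/c$.
\end{itemize}
Integrate these bounds, using $\beta\Lambda=2D\tau_0$. The contribution of the pore to $\Psi$ is at most
\begin{equation}\label{eq:onepore}
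2Dj\int_{h(u)}^{h(v)}\chi(\theta)\,d\theta-\frac{2\chi_*^2j^2}{c}.
\end{equation}
Since $\chi$ is $1$-Lipschitz, the integral is at most $\delta_e\chi_*+\delta_e^2/2$. Since $j\le c$, expression \eqref{eq:onepore} is at most
$$2D\delta_e(\chi_*j)-\frac2c(\chi_*j)^2+Dc\,\delta_e^2\ \le\ \Big(\frac{D^2}2+D\Big)c\,\delta_e^2 .$$
Take $h$ to be the voltage, sum over the pores, and use \eqref{eq:track}. We obtain
$$\bar C(\mathcal M)\le\Lambda(\Lambda+2B)\Big(1+\frac2D\Big)\G\le(\Lambda+2)(\Lambda+2B)\,\G,$$
which is a).

Because $\chi\le1/2$, expression \eqref{eq:onepore} is also at most $Dc\,\delta_e$. Let $\lambda=1/(L+B)$. Since $D\ge3$ and $D\lambda\ge1$, the smaller of the two bounds is at most $D^2c\,\psi_\lambda(\delta_e)$. Choosing $h$ to attain $\G_\lambda$ gives $\bar C(\mathcal M)\le2\Lambda(\Lambda+2B)\G_\lambda$. This is the upper bound in c).

(iii): Let $h$ and $\lambda$ be such that \eqref{eq:flow} is a flow, and discard the edges with $\delta_e=0$. Put $B'=B-1$ and
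$$n(y)=\max\Big(1,\frac{L+|y|}{L+B'}\Big).$$
As we shall see, $n(y)$ molecules suffice to move one message letter together with free energy $y$. Let $\eta=3(L+2B')\lambda$ and $\bar n=1+\eta^{-1/2}$, and define $\bar y>0$ by $n(\bar y)=\bar n$. Set
$$\alpha_0=\frac12\int_{-\bar y}^{\bar y}\frac{dy}{n(y)^2}=B'+(L+B')\Big(1-\frac1{\bar n}\Big),\qquad\frac1\alpha=\frac1{\alpha_0}+3\lambda\bar n .$$
Then $\alpha_0\ge(L+2B')(1-1/\bar n)$, and therefore
\begin{equation}\label{eq:alpha}
\frac{L+2B'}{\alpha}\le\frac{\bar n}{\bar n-1}+\eta\bar n=(1+\sqrt\eta)^2 .
\end{equation}
We shall prove that $C^*\ge L\alpha|i|$.

Define $y_v\in[-\bar y,\bar y]$ by $\frac12\int_{y_v}^{\bar y}n(y)^{-2}dy=\alpha_0h(v)$. Let $e=uv$ with $h(u)<h(v)$. By the mean value theorem there is $y_e\in(y_v,y_u)$ such that
$$y_u-y_v=2\alpha_0\delta_en_e^2,\qquad n_e=n(y_e).$$
Put
$$\mu_e=\alpha i_e,\qquad x_e=\frac{\mu_en_e}{c_e},\qquad f_e=\ln\frac{1+x_e}{1-x_e}.$$
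We have $x_e\le\alpha\lambda\bar n<1/3$, so $f_e<1$. We also have $x_e\le\alpha\delta_en_e$ and $1-x_e\ge1-3\alpha\lambda\bar n=\alpha/\alpha_0$. Hence
$$f_e<\frac{2x_e}{1-x_e}\le2\alpha_0\delta_en_e=\frac{y_u-y_v}{n_e}.$$
We can therefore write $f_e=f_{e,u}+f_{e,v}$ with positive terms satisfying
\begin{equation}\label{eq:split}
n_ef_{e,u}<y_u-y_e,\qquad n_ef_{e,v}<y_e-y_v .
\end{equation}

Place on $e$ one or two pores $p$. Each has a direction, a nominal current $m_p$, and a base energy.
\begin{itemize}
\item The \emph{message pore} is directed from $u$ to $v$ and has current $\mu_e$. Its base energy is the point of $[-B',B']$ nearest to $y_e$.
\item If $n_e>1$ there is also a \emph{waste pore}, with current $\mu_e(n_e-1)$ and base energy $-B'$. It is directed from $v$ to $u$ if $y_e>0$, and from $u$ to $v$ otherwise.
\end{itemize}
The \emph{energy} of a molecule of $p$ at the end $w\in\{u,v\}$ is the base energy plus $f_{e,w}$ if $w$ is the tail of $p$, and minus $f_{e,w}$ if $w$ is the head. It lies in $[-B,B]$. The \emph{value} of a message molecule is its energy. The value of a waste molecule is its energy minus $L$.

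At the base energies, the nominal currents carry value from $u$ to $v$ at the net rate $\mu_ey_e$. This is clear if $n_e=1$. Otherwise it follows from $B'+(n_e-1)(L+B')=|y_e|$. With the actual energies, \eqref{eq:split} shows that $v$ receives value at the rate
$$\mu_e(y_e-n_ef_{e,v})>\mu_ey_v,$$
while $u$ gives up value at the rate
$$\mu_e(y_e+n_ef_{e,u})<\mu_ey_u.$$
Since $\mu$ is a flow, the net rate $A_v$ at which value enters $v$ is positive at every interior vertex that has a pore.

Keep $x_e$ and the energies fixed. Then $A_v$ is linear in the currents. Multiply all currents by a number slightly less than one. Then perturb them to rational numbers so that the message currents remain a flow, which is possible because rational flows are dense. We retain $A_v>0$ and
\begin{equation}\label{eq:speed}
\sum_{p\text{ on }e}m_p\le c_ex_e ,
\end{equation}
and the value of the message flow is as close to $\alpha|i|$ as we wish. Choose the unit of time so that all $m_p$ are integers.

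(iv): Fix an integer $K$. A compartment holds one \emph{buffer} for each of its pores $p$. The buffer is a word over $\Sigma$ of length at most $2Km_p$, and its initial length is $Km_p$. The free energy $U_v$ is the sum of the energies of the stored letters. The insertion map of $p$ appends a letter at the right end of the buffer.

Whenever the buffer lengths allow it, the pore $p$ moves a letter forward at rate $m_p(1+x_e)/(2x_e)$ and backward at rate $m_p(1-x_e)/(2x_e)$. The ratio of these rates is $e^{f_e}$, so detailed balance holds. Their difference is $m_p$. Their sum is $m_p/x_e$, so \eqref{eq:speed} gives the required bound on the speeds.

Every interior vertex $v$ with a pore has one reaction, its \emph{engine}. A forward step removes $m_p$ letters from the left end of each incoming buffer and adds $m_p$ letters at the left end of each outgoing buffer. Equally many message letters are removed and added, and they are transferred by a fixed bijection of positions. The removed waste letters are discarded, and the added ones are independent and uniform. A backward step does the same with incoming and outgoing buffers interchanged, using the inverse bijection. Whenever the buffer lengths allow them, these steps have total rates $\gamma_v^+$ and $\gamma_v^-$, where
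$$\gamma_v^+/\gamma_v^-=e^{A_v},\qquad\gamma_v^+-\gamma_v^-=1 .$$
Such rates exist because $A_v>0$.

Suppose that a forward step removes $k_{\rm in}$ waste letters and adds $k_{\rm out}$. By the definition of value, $A_v=-\Delta U_v+L(k_{\rm out}-k_{\rm in})$. A particular forward transition and its reverse have rates $\gamma_v^+q^{-k_{\rm out}}$ and $\gamma_v^-q^{-k_{\rm in}}$. Their ratio is $e^{-\Delta U_v}$, so the medium is passive.

The terminals have buffers but no reactions. At every positive integer time, each terminal performs a forward step by overwriting its state, if its buffer lengths allow it. The transmitter adds the next letters of the message, and the receiver reads the letters that it removes. Any waste letters that a terminal adds are a fixed symbol.

(v): Let $\phi_v$ be the net number of forward steps at a vertex $v$ that has a pore. Let $\phi_p$ be the net number of forward crossings of $p$, divided by $m_p$. The buffers of $p$ have admissible lengths exactly when
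\begin{equation}\label{eq:constraint}
|\phi_p-\phi_v|\le K\quad\text{for both ends $v$ of $p$}.
\end{equation}
So $\phi$ evolves independently of the letters. Each coordinate attempts single steps on its own lattice, at Poisson times or, for the terminals, at integer times. An attempt is rejected exactly when it would violate \eqref{eq:constraint}.

This dynamics is monotone under the standard coupling \cite{Liggett}. Indeed, let $\phi\le\phi'$ be driven by the same attempts. The order can only be broken at a coordinate where they agree. At such a coordinate, an upward step allowed for $\phi$ is allowed for $\phi'$, and a downward step allowed for $\phi'$ is allowed for $\phi$. The dynamics also commutes with adding the same integer to all coordinates.

Fix $\epsilon>0$. Without rejections, each coordinate has mean $t$ and variance $O(t)$ at an integer time $t$. So for some integer $t_0$,
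$$\E\lfloor\min\phi(t_0)\rfloor>(1-\epsilon)t_0 ,$$
where the minimum is over coordinates. By dominated convergence this remains true with rejections once $K$ is large. Fix such a $K$.

Let $\xi_k$ be the value of $\lfloor\min\phi\rfloor$ at time $kt_0$ for a copy restarted from zero at time $(k-1)t_0$ and driven by the same attempts. The $\xi_k$ are independent, identically distributed and integrable. By monotonicity and induction, $\min\phi(kt_0)\ge\xi_1+\dots+\xi_k$. Since $\phi_r$ is nondecreasing, the law of large numbers gives $\liminf_t\phi_r(t)/t\ge1-\epsilon$ almost surely.

(vi): The two buffers of a message pore, joined at their right ends, form one queue. Initially it holds $2K$ blocks of $m_p$ letters. A crossing only moves the dividing point of the queue. The block added when the tail coordinate rises to $k$ therefore occupies the place that is emptied when the head coordinate rises to $k+2K$.

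The bijections at the engines link these places into disjoint routes, and every forward or backward step keeps each letter on its route. Since $h$ increases along message pores, a route from $s$ reaches $r$ after some number $l\le|V|$ of pores. A letter written at step $k$ of the transmitter is thus read at step $k+2Kl$ of the receiver, in a predetermined position. Once $\phi_r\ge k+2K|V|$, the receiver knows all letters of the first $k$ steps.

Each letter carries $L$ nats. By (v), and since $\epsilon$ and the perturbation in (iii) are arbitrarily small, $C^*\ge L\alpha|i|$.

Take $h$ to be the voltage and $\lambda=\delta$. Then $|i|=\G$, and \eqref{eq:alpha} gives b). Next take $\lambda=1/(L+B)$ and let $h$ attain $\G_\lambda$. Then $\eta\le6$ and $|i|\ge\G_\lambda/2$. Also $L+2B'\ge(L+B)/3$, because $L\ge\ln2$ and $B\ge1$. This gives the lower bound in c).
\end{IEEEproof}

The media just constructed have large compartments and elaborate reactions. On lattices neither is needed for the optimal order.

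\begin{theorem}[Dependence on the Dimension]\label{th:lattice}
Fix $d\ge1$, $q\ge2$ and $B\ge0$. Consider the box $\{0,\dots,N\}^d$ with unit weights on nearest-neighbor edges, $s=(0,\dots,0)$ and $r=(N,0,\dots,0)$. As $N\to\infty$,
$$C^*=\begin{cases}\Theta(1/N),&d=1,\\ \Theta(1/\ln N),&d=2,\\ \Theta(1),&d\ge3.\end{cases}$$
These orders are attained by media with two species, zero energies, and a bounded number of states per compartment, in which no molecule is created, destroyed or altered between the terminals.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Remarks on Theorem \ref{th:main}}
\begin{itemize}
\item Why is the law quadratic in $\ln q$?\\
The expression $L\cdot(L+2B)\cdot\G$ is information per molecule, times a voltage, times a conductance. The alphabet enters twice. It determines how much a message molecule says, and also how much entropy a waste molecule can carry off to a terminal. The export of this entropy pays for pushing the message molecules.

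\item When is the constant sharp?\\
If all weights equal $1$, then $\delta\le\G$, because no edge carries more than the total current. For $B\ge 1$, the asymptotic formula then holds whenever $q\to\infty$ and $(L+B)\G\to0$. On a path of $N$ edges it reads $C^*\sim L(L+2B)/N$ for $L\to\infty$ and $L+B=o(N)$.

\item What is the price of passivity?\\
If detailed balance is dropped, steps (iv)--(vi) can be run with forward moves only, and without waste, along an acyclic maximum flow. This achieves $L$ times the minimum cut, which on a path does not depend on $N$. Part c) describes the passage between the two laws, since $\G_\lambda/(2\lambda)$ tends to the minimum cut as $\lambda\to0$.

\item Why do stronger terminals not help?\\
No bound on the entropy production is assumed. Free energy supplied at a terminal must itself diffuse inward, and it is dissipated on the way. This loss is the negative term in \eqref{eq:onepore}.

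\item What is not covered?\\
The model has no interaction energy between different compartments, and no externally driven flow. The lower bounds concern designed media, and an ordinary fluid need not approach them. We have not found the exact constant for fixed $q$. We also do not know whether compartments of bounded size attain the order $\G$ on all networks.
\end{itemize}

\section{Conclusions}
We have bounded the capacity of every passive compartment medium by a multiple of the electrical conductance between its terminals, whatever reactions take place inside it. For $q\ge2$ and $B\ge1$ the bound has the right order in the conductance on every network, and it has the right constant for large alphabets and small voltage drops. On lattices, unpowered communication at a rate independent of the distance is impossible in one and two dimensions and possible in three.

\appendices
\section{Proof of Theorem \ref{th:lattice}}
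The upper bounds follow from Theorem \ref{th:main}.a). For $d=1$ we have $\G=1/N$. For $d=2$ the potential $\ln(1+|x|_\infty)/\ln(1+N)$ gives $\G=O(1/\ln N)$. In every dimension $\G\le d$.

For the lower bounds it suffices to treat $d\le3$. We build a medium in which the molecules diffuse in single file and are reordered only rarely. All implied constants below are absolute.

\subsection{The Track}
Let $d\in\{2,3\}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. If $d=2$, put $A=\ln N$ and $\mathbf t_k=2^k\mathbf e_2$. If $d=3$, let $A$ be a large constant, and let $\mathbf t_k$ be $2^{\lfloor k/2\rfloor}\mathbf e_2$ for even $k$ and $2^{\lfloor k/2\rfloor}\mathbf e_3$ for odd $k$. Put
$$l_k=|\mathbf t_k|+\lceil A(3/2)^k\rceil .$$
Let $n$ be the largest integer with $1+\sum_{k<n}l_k<N/2$. Then $n=O(\ln N)$, and in both dimensions
\begin{equation}\label{eq:res}
\sum_{k\le n}2^{-k}l_k=O(A),\qquad 2^{-n}N=O(A).
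\end{equation}
The second estimate follows from the first and the maximality of $n$.

The \emph{track} is a directed graph drawn in the box. One edge leads from $s$ to the node of level $0$, placed at $\mathbf e_1$. From each node of level $k<n$, two branches lead to nodes of level $k+1$. One branch takes $l_k$ steps along $\mathbf e_1$. The other takes the same steps, and follows each of the first $|\mathbf t_k|$ of them by a unit step along $\mathbf t_k$. Reflect this binary tree in the hyperplane $x_1=N/2$, and join corresponding leaves by straight paths. Direct all edges from $s$ toward $r$.

Nodes of the same level occupy distinct points, since the subset sums of the $\mathbf t_k$ are distinct. Branches of the same level and kind are translates of one another in directions orthogonal to $\mathbf e_1$, and each has at most two vertices with a given first coordinate. So only boundedly many track vertices and edges lie over any lattice vertex or edge. Overlapping parts of the track are not connected to each other. The track fits in the box because $\sum_{k<n}|\mathbf t_k|<N$.

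Each track vertex is a site that holds at most one molecule, of one of two species. Each branching node $v$ of level $k$, in either tree, has a \emph{switch}. The switch keeps the adjacent edge of exactly one of its two branches open, and it flips at rate $\gamma_v=l_k^{-2}$. All other edges are always open. A molecule hops across an open edge to an empty site at rate $1$, in either direction. After all rates are divided by a constant, which we ignore, this is a passive medium with zero energies and bounded compartments.

The track starts empty, with the switches in a fixed position. The transmitter keeps its site full by inserting the letters of a binary codeword in order. The receiver keeps its site empty and notes the species in their order of arrival. For given $T$, a fine grid of action times reproduces this behavior with probability arbitrarily close to one. Like the channel of \cite{HY}, the medium acts on the codeword only by reordering it.

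\subsection{The Current}
The occupation numbers and the switch setting $\xi$ form a finite Markov chain that does not depend on the species. The fully occupied track can be reached from every state, so the stationary law is unique. Under this law $\xi$ is uniform. By the ergodic theorem, the number of molecules received by time $T$ is $(J+o(1))T$ almost surely, for a constant $J$.

Let $\rho(x,\xi)$ be the stationary probability that site $x$ is occupied, given $\xi$. Let $\xi^v$ denote $\xi$ with switch $v$ flipped. At each site other than the terminals, stationarity gives
$$\sum_{y:\ xy\text{ open in }\xi}\big(\rho(y,\xi)-\rho(x,\xi)\big)+\sum_v\gamma_v\big(\rho(x,\xi^v)-\rho(x,\xi)\big)=0 ,$$
and $\rho(s,\cdot)=1$, $\rho(r,\cdot)=0$. Thus $\rho$ is harmonic on a network of pairs $(x,\xi)$. If there are $m$ switches, its conductances are $2^{-m}$ on open track edges and $2^{-m}\gamma_v$ on flips. The effective conductance of this network is $J$.

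We define a unit flow, omitting the common factor $2^{-m}$. The two terminal edges carry $1$, and each middle path carries $2^{-n}$. Consider a branch at a switch $v$ of level $k$. Let $\epsilon=1$ if the branch is open and $\epsilon=-1$ otherwise. Its $j$th edge, counted from $v$, carries
$$2^{-k-1}\Big(1+\epsilon\Big(1-\frac{j-1}{l_k-1}\Big)_+\Big).$$
This is $2^{-k}$ or $0$ on the first edge, according as that edge is open or closed, and it is $2^{-k-1}$ on the last edge. So the flow is conserved at the nodes. At $l_k-1$ sites of the branch there is an imbalance of size $2^{-k-1}/(l_k-1)$. It changes sign when $v$ flips, so we send it along the edge between $(x,\xi)$ and $(x,\xi^v)$.

The branch has at most $2l_k$ edges. Its share of the energy is therefore
$$O\Big(4^{-k}l_k+\frac{4^{-k}}{l_k\gamma_v}\Big)=O(4^{-k}l_k).$$
There are $2^{k+2}$ such branches, and the middle paths have total energy at most $2^{-n}N$. Thomson's principle and \eqref{eq:res} give $J=\Omega(1/A)$.

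\subsection{The Disorder}
Let $T$ be an integer, and use codewords of length $3T$. With probability tending to one, the transmitter does not exhaust the codeword by time $T$. Number the molecules by their positions in the codeword. Regard unsent molecules as a list at $s$, and received molecules as a list at $r$.

Define the \emph{history} to be the sequence of flips up to time $T$. Each flip is described by the name of its switch and by the net number of molecules that crossed the closing edge during the period for which it was just open. We claim that the history determines which molecule is the $k$th to be received, whenever at least $k$ are received.

The open edges always form disjoint paths. Between flips, the ordered list of molecules on each path does not change. A flip cuts one path in two and joins one of the pieces to another path. To update the lists we only need the number of molecules on the upstream piece. This number is the initial content of those sites plus the net inflow through their boundary edges. Every boundary edge is closed or is just closing, so its net crossing number is known from the history. By induction the history determines all lists, including the one that ends at $r$. This proves the claim.

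Since $l_k\ge A(3/2)^k$, we have
$$\sum_v\gamma_v\ln\frac1{\gamma_v}=O\Big(\sum_k\frac{(8/9)^k(\ln A+k)}{A^2}\Big)=O\Big(\frac{\ln A}{A^2}\Big).$$
With probability tending to one as $T\to\infty$, every switch $v$ flips at most $n_v=\lfloor2\gamma_vT\rfloor$ times, and its two edges are crossed at most $3T$ times in total. Call the histories that can arise in this way \emph{typical}.

For large $A$, a typical history has at most $T$ flips. The positions of $v$ in it can be chosen in at most $(eT/n_v)^{n_v}$ ways. The crossing numbers of $v$ can be chosen in at most $2^{n_v}\binom{3T+n_v}{n_v}\le(8eT/n_v)^{n_v}$ ways. So for large $T$ there are at most $e^{\kappa T}$ typical histories, where $\kappa=O(A^{-2}\ln A)$.

\subsection{The Code}
Choose $\lceil e^{RT}\rceil$ independent uniform binary codewords. The receiver looks at the first $k=\lfloor JT/2\rfloor$ arrivals, and seeks a codeword that produces them under some typical history. The transmitted codeword qualifies with probability tending to one. For a fixed history, any other codeword must match the arrivals in $k$ distinct specified positions. It therefore qualifies with probability at most $e^{\kappa T}2^{-k}$. By the union bound,
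$$C(\mathcal M)\ge\frac{J\ln2}{2}-\kappa=\Omega(1/A)-O(A^{-2}\ln A).$$
For large $A$ this is $\Omega(1/A)$, as required for $d=2$ and $d=3$.

For $d=1$, let the track be the path from $s$ to $r$, with no switches. Then $\rho$ is linear, $J=1/N$, and the molecules arrive in order. Hence $C(\mathcal M)\ge(\ln2)/N$. \hfill$\blacksquare$

\end{document}
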